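# Minimax-Optimal Average-Reward TD Learning from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-reward policy evaluation with tabular or linear features. Tian, Chen, Paschalidis and Olshevsky recently proved a last-iterate bound that is quadratic in the inverse condition number $1/\eta$. Their method needs two independent trajectories, and with one trajectory their bound becomes quartic. We give a projection-free temporal difference (TD) method that uses one trajectory. After $T$ transitions, its last iterate has mean-square error $O(\tau\sigma^2/(\eta^2T))$, with no logarithmic or dimension factor. Here $\tau$ is the mixing time. For rewards bounded by one, $\sigma^2=O(1+\min\{\|\theta^*\|,\tau^2,1/\eta\})$ takes the place of the factor $(1+\|\theta^*\|)^2$ in the two-trajectory bound. We also prove a matching lower bound for all estimators, even those given two trajectories. This determines the dimension-free minimax risk, up to absolute constants, jointly in $\eta$, $\tau$, $\|\theta^*\|$ and $T$. A stepsize schedule that depends only on $T$ attains the same rate up to one logarithm.

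## 1 Introduction

The average-reward criterion is the natural objective for a system that runs indefinitely, and TD learning is the standard way to evaluate a policy from its observed behavior. Under this criterion the Bellman equation determines the value function only up to an additive constant. An algorithm must fix that constant and learn the average reward, while working with correlated samples.

Tsitsiklis and Van Roy [2] proved convergence when the features cannot represent a nonzero constant function, which excludes the tabular case. Finite-time bounds without this restriction appear in [3, 4, 5]. They are quartic in an inverse condition number. Li, Wu and Lan [6] obtained quadratic dependence by variance reduction and averaging, under the restriction of [2].

The closest work is that of Tian, Chen, Paschalidis and Olshevsky [1]. They formulate a projected Bellman equation that has a unique solution $\theta^*$ for every full-rank feature matrix, together with a condition number $\eta$. Started at zero, their double-chain algorithm satisfies
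$$
\mathbb E\|\theta_T-\theta^*\|^2=\tilde O\!\left(\frac{\tau\,(r_{\max}+\|\theta^*\|)^2}{\eta^2T}\right).\tag{1}
$$
This result leaves three questions. The first is whether the second trajectory is needed, since the single-chain bound in [1] is quartic. The second is whether the factor $\|\theta^*\|^2$ is needed, since it can hide further powers of $1/\eta$. The third is what the best possible rate is. We answer all three, for the same $\theta^*$ and the same $\eta$.

**Table 1.** Samples needed for mean-square error $\epsilon$, with $r_{\max}=1$ and $\theta_0=0$. (1) The first two rows are as reported in [1]. They use the condition numbers $\eta_2,\eta_3$ defined there and display only the dependence on these and on $\epsilon$. (2) $\eta'$ is the smallest eigenvalue of the second-moment matrix of the features. (3) $B\ge1$ bounds $\|\theta^*\|$, and $K=\min\{B,\tau^2,1/\eta\}$. (4) The lower bound applies for small $\epsilon$; see Section 4.2.

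| Reference | Tabular case | Trajectories | Iterate | Sample complexity |
|---|---|---|---|---|
| [3, 4, 5] | yes | 1 | last | $\tilde O(\eta_2^{-4}\epsilon^{-1})$ |
| [6] | no | 1 | average | $\tilde O(\eta_3^{-2}\epsilon^{-1})$ |
| [1], single chain | yes | 1 | last, projected | $\tilde O(\tau\,\eta'^{-1}\eta^{-3}\epsilon^{-1})$ |
| [1], double chain | yes | 2 | last | $\tilde O(\tau B^2\eta^{-2}\epsilon^{-1})$ |
| **Theorem 4.2** | yes | 1 | last | $O(\tau K\eta^{-2}\epsilon^{-1})$ |
| **Theorem 4.4** | | 1 or 2 | any estimator | $\Omega(\tau K\eta^{-2}\epsilon^{-1})$ |

Our results have the following features.

- **One trajectory.** The method has a single loop, costs $O(d)$ per step, and uses neither projection nor variance reduction. Its iterates converge almost surely to $\theta^*$.
- **A smaller bound.** The factor $B^2$ is replaced by $K\le B$, and all logarithms are removed.
- **Larger stepsizes.** We allow stepsizes of order $1/\tau$, whereas [1, Theorem 4.2] allows at most order $\eta/\tau$. The time scale for forgetting the initial error falls from $\tau/\eta^2$ to $\tau/\eta$.
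- **Optimality.** The rate is minimax optimal in all its parameters at once.
- **A tuning-free schedule.** One factor of $\log T$ pays for knowing neither $\eta$ nor $\tau$.

Several related results concern neighboring settings. Mou et al. [7] prove instance-dependent upper and lower bounds for averaged linear stochastic approximation with Markov data, with dimension-dependent remainder terms. For discounted TD, Bhandari et al. [8] express their i.i.d. bounds through the noise variance at the fixed point, as we do for Markov data. Also in the discounted case, stepsizes that do not depend on the feature conditioning are obtained in [9] by dropping data and averaging, and in [10] by averaging, with a fast rate that scales with $\tau^2\|\theta^*\|^2$. Li et al. [11] use geometrically decaying stepsizes to get parameter-free last-iterate bounds for regularized discounted TD. Their bound contains a factor exponential in the mixing constants. We borrow that type of schedule in Theorem 4.3.

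## 2 Preliminaries

Throughout, $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$, and $\asymp$ denotes inequality in both directions. The Euclidean norm is $\|\cdot\|$, and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$.

### 2.1 Markov Decision Processes and the Average Reward

Fix a policy in a finite Markov decision process with state space $S$ and rewards $|r(s,a)|\le r_{\max}$, where $r_{\max}>0$. Let $P$ be the induced transition matrix and $R$ the vector of expected one-step rewards.

**Assumption 2.1.** $P$ is irreducible and aperiodic.

Let $\mu$ be the stationary distribution, $D=\operatorname{diag}(\mu)$, and $e$ the all-ones vector. The average reward is $g=\mu^\top R$. The relative value function $W^*$ is the solution of $W^*=R-ge+PW^*$ with $\mu^\top W^*=0$.

### 2.2 Useful Norms

For a function $f$ on $S$, let
$$
\|f\|_D^2=\sum_s\mu(s)\|f(s)\|^2,\qquad \|f\|_\infty=\max_s\|f(s)\|,\qquad
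\|f\|_{\rm Dir}^2=\frac12\sum_{s,s'}\mu(s)P(s,s')(f(s')-f(s))^2 .
$$
The first two are also used for vector-valued $f$. The third is the Dirichlet seminorm, and $\|f\|_{\rm Dir}^2=f^\top D(I-P)f$. Its role in TD learning was identified in [12, 13].

### 2.3 Markov Noise

We observe one trajectory $s_0,a_0,s_1,\dots$ with an arbitrary initial distribution, and the rewards $r_t=r(s_t,a_t)$. Let $\mathcal F_t$ be generated by $s_0,a_0,\dots,a_{t-1},s_t$. Put
$$
\chi_k=\max_s\|P^k(s,\cdot)-\mu\|_1,\qquad \tau=\min\{k\ge1:\chi_k\le1/2\}.
$$
This mixing time has a fixed accuracy level, so it does not grow with $T$.

### 2.4 Linear Function Approximation

The feature matrix $\Phi\in\mathbb R^{|S|\times d}$ has full column rank and rows $\phi(s)^\top$ with $\|\phi(s)\|\le1$. Write $\phi_t=\phi(s_t)$ and $w=\Phi^\top\mu$. The projected Bellman equation of [1] is
$$
A\theta^*=\Phi^\top D(R-ge),\qquad A=\Phi^\top D(I-P)\Phi+ww^\top.\tag{2}
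$$
Its quadratic form and condition number are
$$
\mathcal E(x)=x^\top Ax=\|\Phi x\|_{\rm Dir}^2+(w^\top x)^2,\qquad \eta=\min_{\|x\|=1}\mathcal E(x).
$$
If $\mathcal E(x)=0$, then $\Phi x$ is constant with mean zero, so $x=0$. Hence $\eta>0$ and $\theta^*$ is unique. Also $\eta\le2$, because $\mathcal E(x)\le2\|\Phi x\|_D^2$. In the tabular case $\Phi=I$, we have $\theta^*=W^*$.

Our bounds are stated in terms of the noise level
$$
\sigma^2=r_{\max}^2+\mathcal E(\theta^*).
$$
The next lemma is proved in Appendix A.

**Lemma 2.2.** $\ \eta\|\theta^*\|^2\le\mathcal E(\theta^*)\le\min\{r_{\max}\|\theta^*\|,\ 72\tau^2r_{\max}^2,\ r_{\max}^2/\eta\}$.

All our proofs use only $\mathcal E(x)\ge\eta\|x\|^2$ and $\chi_\tau\le1/2$. One may therefore replace $\eta$ by any positive lower bound and $\tau$ by any integer upper bound.

## 3 Algorithm

### 3.1 Motivation

The matrix $ww^\top$ in (2) is a product of two expectations. The double-chain method of [1] samples the two factors from independent trajectories. Its single-chain variant replaces one factor by a tracked mean, as does relative TD with an empirical baseline [14]. We replace both factors by the running mean $w_t$. The resulting matrix $w_tw_t^\top$ is positive semidefinite however inaccurate $w_t$ is.

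We make one further change. The value of $s_t$ was already computed at the preceding step, as $\phi_t^\top\theta_{t-1}$, and we reuse that number in the TD error. This form of the TD error appears in true online TD($\lambda$) [15]. Here its purpose is to make an energy inequality telescope along every trajectory.

### 3.2 The Update

Choose a deterministic $\theta_0$, an integer $t_0\ge1$ and stepsizes $\alpha_t$. Maintain the running means
$$
w_t=\frac1t\sum_{k<t}\phi_k,\qquad g_t=\frac1t\sum_{k<t}r_k .
$$
Keep $\theta_t=\theta_0$ for $t\le t_0$. For $t\ge t_0$, set
$$
\theta_{t+1}=\theta_t+\alpha_t\Big[\big(r_t-g_t+\phi_{t+1}^\top\theta_t-\phi_t^\top\theta_{t-1}\big)\phi_t-(w_t^\top\theta_t)\,w_t\Big].\tag{3}
$$
The first $t_0$ transitions serve only to initialize the means. They are included in every sample count below.

## 4 Main Results

Assumption 2.1 is in force throughout, and $\delta_t=\theta_t-\theta^*$. The absolute constants $c_0,\kappa\in(0,1)$ and $C_0\ge1$ are fixed in Lemma B.5.

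### 4.1 Convergence Results

**Theorem 4.1 (Constant stepsize).** Let $\alpha_t=\alpha\in(0,c_0/\tau]$ and $t_0\ge C_0\tau/\eta$. For all $T\ge t_0$,
$$
\mathbb E\|\delta_T\|^2\lesssim e^{-\kappa\eta\alpha(T-t_0)/2}\Big(\|\delta_0\|^2+\frac{\sigma^2}{\eta}\Big)+\frac{\alpha\tau\sigma^2}{\eta}+\frac{\tau\sigma^2}{\eta^2T}.
$$

Decaying stepsizes give our main upper bound.

**Theorem 4.2 (Decaying stepsize).** Let $\alpha_t=a/t$ with $a\ge2/(\kappa\eta)$, and let $t_0\ge C_0a\tau$. Then $\theta_t\to\theta^*$ almost surely, and for all $T\ge t_0$,
$$
\mathbb E\|\delta_T\|^2\lesssim\Big(\frac{t_0}{T}\Big)^{\kappa\eta a}\|\delta_0\|^2+\frac{a\tau\sigma^2}{\eta T}.
$$
In particular, if $\theta_0=0$, $a=2/(\kappa\eta)$ and $t_0=\lceil C_0a\tau\rceil$, then
$$
\mathbb E\|\theta_T-\theta^*\|^2\lesssim\frac{\tau\sigma^2}{\eta^2T}\qquad\text{for every }T\ge1.\tag{4}
$$

The next schedule uses no information about the problem.

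**Theorem 4.3 (Tuning-free stepsize).** Given $T\ge3$, let
$$
t_0=\lfloor T/2\rfloor,\qquad \alpha_t=\frac1{32}\Big(1-\frac{2\log T}{T}\Big)^{t-t_0}.
$$
There is an absolute constant $C_*$ such that, if $T\ge C_*(\tau/\eta)\log^2T$, then
$$
\mathbb E\|\delta_T\|^2\lesssim\frac{\|\delta_0\|^2}{T^4}+\frac{\tau\sigma^2\log T}{\eta^2T}.
$$

**Sample Complexity.** By (4), $O(\tau\sigma^2\eta^{-2}\epsilon^{-1})$ transitions suffice for mean-square error $\epsilon$. Lemma 2.2 gives $\sigma^2\le r_{\max}(r_{\max}+\|\theta^*\|)$. So, up to an absolute constant, (4) improves (1) by at least the factor $1+\|\theta^*\|/r_{\max}$ on every instance.

The gain can be larger. Take $\Phi=I$ on an even number $n$ of states, with uniform transitions and rewards $\pm1$ of mean zero. Then $\tau=1$, $\eta=1/n$, $\|\theta^*\|^2=n$ and $\sigma^2=2$. The bound (1) asks for $\tilde O(n^3/\epsilon)$ samples, and (4) asks for $O(n^2/\epsilon)$.

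### 4.2 A Matching Lower Bound

Let $\mathcal M(\eta,\tau,B)$ be the class of instances from Section 2, of any dimension, that have $r_{\max}\le1$, condition number at least $\eta$, mixing time at most $\tau$, and $\|\theta^*\|\le B$. Define
$$
\mathfrak R_T=\inf_{\hat\theta}\ \sup_{\mathcal M(\eta,\tau,B)}\mathbb E\|\hat\theta-\theta^*\|^2 .
$$
The infimum is over estimators that know $\Phi$ and $R$ and observe a stationary trajectory with $T$ transitions.

**Theorem 4.4 (Minimax risk).** Let $0<\eta\le1/18$ and $B\ge1$, and let $\tau\ge6$ be an integer. Put $K=\min\{B,\tau^2,1/\eta\}$. For every $T\ge1$,
$$
\mathfrak R_T\asymp\min\Big\{B^2,\ \frac K\eta,\ \frac{\tau K}{\eta^2T}\Big\}.
$$
The same holds if the estimator observes two independent such trajectories.

The estimator $\hat\theta=0$ attains the first two terms, and algorithm (3) attains the third. A second trajectory therefore changes the minimax risk by at most a constant factor.

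### 4.3 Proof Idea

The gradient-splitting argument of [1, 13] shows that the *expected* update dissipates Dirichlet energy. We use a version that holds on each sample path. Let $v_t=\phi_t^\top\delta_{t-1}$. The part of the TD error that depends on the iterates is $v_{t+1}-v_t$, and
$$
2v_t(v_{t+1}-v_t)=v_{t+1}^2-v_t^2-(v_{t+1}-v_t)^2 .\tag{5}
$$
The first two terms on the right telescope, and the last is dissipated. As a result, the iterates cannot grow exponentially for any nonincreasing stepsizes below $1/32$, however slowly the chain mixes. (Pathwise analysis of discounted TD methods goes back to Schapire and Warmuth [16].)

Mixing is needed to relate the dissipation observed along the path to $\|\Phi\delta_t\|_{\rm Dir}^2$. The usual argument conditions on the state at one lag of order $\tau\log T$. We telescope over all lags with geometric weights, which costs no logarithm. The additive noise is treated by the classical Poisson-equation method [17]. We bound the solution of that equation in $L^2(\mu)$, and this produces $\sigma^2$ in place of $\|\theta^*\|^2$.

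The lower bound uses Assouad's method [18]. One component of the chain creates TD errors of size $\sqrt K$. A second component, refreshed about once in $\tau$ steps, hides the correlations between these errors and about $1/\eta$ rarely active features.

## 5 Conclusion

A single trajectory suffices for the last iterate of a simple TD method to reach the minimax rate for the projected Bellman equation (2). The optimality is over a class with unrestricted dimension: our hard instances have $d\asymp1/\eta$, and smaller errors are possible on particular instances [7]. We have not optimized the absolute constants or evaluated the method numerically. We do not know whether the logarithm in Theorem 4.3 can be removed.

## Appendix A. Mixing and the Noise Level

Set $\rho=2^{-1/(4\tau)}$, so that $1-\rho\ge1/(8\tau)$. The number $\chi_k$ is the $\ell_\infty$ operator norm of $P^k-e\mu^\top$. It is therefore submultiplicative, nonincreasing and at most $2$. This gives
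$$
\chi_{j\tau}\le2^{-j}\quad(j\ge1),\qquad \chi_k\le4\rho^{4k}\quad(k\ge0),\qquad\sum_{k\ge0}\chi_k\lesssim\tau.\tag{6}
$$
Since $\rho^{2t}\le2\tau/t$, we also have
$$
32\rho^{2t}\le\eta/4\quad\text{and}\quad\chi_t\le\eta\qquad\text{for }t\ge256\tau/\eta.\tag{7}
$$

**Lemma A.1.** Let $f$ be a vector-valued function on $S$ with $\mu$-mean zero. Then $\|P^{3\tau}f\|_D\le\frac12\|f\|_D$. The function $h=\sum_{k\ge0}P^kf$ satisfies $h-Ph=f$, $\|h\|_\infty\le2\tau\|f\|_\infty$ and $\|h\|_D\le6\tau\|f\|_D$.

*Proof.* Write $P^kf(s)=\sum_{s'}(P^k(s,s')-\mu(s'))f(s')$. This gives $\|P^kf\|_\infty\le\chi_k\|f\|_\infty$. By Cauchy–Schwarz it also gives
$$
\|P^kf(s)\|^2\le\chi_k\sum_{s'}(P^k(s,s')+\mu(s'))\|f(s')\|^2 .
$$
Averaging over $s\sim\mu$ yields $\|P^kf\|_D^2\le2\chi_k\|f\|_D^2$, and $\chi_{3\tau}\le1/8$. Since $P$ is nonexpansive in both norms, the bounds on $h$ follow by summing in blocks of length $\tau$ and $3\tau$, respectively. ∎

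*Proof of Lemma 2.2.* The first inequality is the definition of $\eta$. Let $f=\Phi\theta^*-(w^\top\theta^*)e$. By (2),
$$
\mathcal E(\theta^*)=f^\top DR\le r_{\max}\|f\|_D .
$$
We have $\|f\|_D\le\|\theta^*\|\le\sqrt{\mathcal E(\theta^*)/\eta}$, which gives the first and third upper bounds. Lemma A.1, telescoping and Jensen's inequality give
$$
\tfrac12\|f\|_D\le\|f-P^{3\tau}f\|_D\le3\tau\|f-Pf\|_D\le3\sqrt2\,\tau\|f\|_{\rm Dir}\le3\sqrt2\,\tau\sqrt{\mathcal E(\theta^*)} .
$$
This gives the second. ∎

We measure the error of the running means by
$$
\zeta_t=\|w_t-w\|+|g_t-g|/r_{\max}\le4,\qquad\mathcal B_t=\{\zeta_t^2>\eta/4\}.
$$

**Lemma A.2.** There is an absolute constant $c_1>0$ such that, for $t\ge\tau$,
$$
\|\zeta_t\|_{L^4}^2\lesssim\tau/t,\qquad\mathbb P(\mathcal B_t)\le2e^{-2c_1\eta t/\tau}.
$$

*Proof.* Let $F_k=(\phi_k-w,\ (r_k-g)/r_{\max})$. Then $\|F_k\|\le3$, and $\mathbb E[F_k\mid\mathcal F_k]=f(s_k)$ for a function $f$ of mean zero. The function $H=\sum_{j\ge0}P^{j\tau}f$ satisfies $\|H\|_\infty\le6$. The vector $F_k+H(s_{k+\tau})-H(s_k)$ is $\mathcal F_{k+\tau}$-measurable, has mean zero given $\mathcal F_k$, and has norm at most $15$.

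It follows that the sum of $F_k$ over the indices $k<t$ in one residue class modulo $\tau$ is a martingale with at most $2t/\tau$ increments, plus a remainder of norm at most $12$. Pinelis' inequality [19, Theorem 3.5] states that a Hilbert-space martingale started at zero, with $n$ increments of norm at most $b$, has norm at least $x$ with probability at most $2e^{-x^2/(2nb^2)}$. Each residue class therefore contributes $L^p$ norm $\lesssim\sqrt{pt/\tau}$, for every $p\ge1$.

Adding the $\tau$ classes and dividing by $t$ gives $\|\zeta_t\|_{L^p}\lesssim\sqrt{p\tau/t}$. The case $p=4$ is the first claim. The second follows from the equivalence of sub-Gaussian moment and tail bounds. ∎

## Appendix B. Analysis of the Algorithm

In Appendices B and C, the stepsizes $(\alpha_t)_{t\ge t_0}$ are positive, nonincreasing and at most $1/32$. Write $\gamma_t=\alpha_t-\alpha_{t+1}$ and $\Delta_t=\theta_t-\theta_{t-1}$, so that $\Delta_t=0$ for $t\le t_0$. Each iterate is a bounded random variable.

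Define the scalars
$$
v_t=\phi_t^\top\delta_{t-1},\qquad p_t=v_{t+1}-v_t,\qquad q_t=w_t^\top\delta_t,\qquad U_t=p_t^2+q_t^2,\qquad f_t=(w_t-w)^\top\theta^*,
$$
and the vectors
$$
\begin{aligned}
\xi_t&=\big(r_t-g+(\phi_{t+1}-\phi_t)^\top\theta^*\big)\phi_t-(w^\top\theta^*)w,\\
b_t&=-(g_t-g)\phi_t-(w^\top\theta^*)(w_t-w),\qquad y_t=\xi_t+b_t .
\end{aligned}
$$
For $t\ge t_0$, the update (3) reads $\Delta_{t+1}=\alpha_tu_t$, where
$$
u_t=p_t\phi_t-q_tw_t-f_tw_t+y_t,\qquad\|u_t\|^2\le4(U_t+f_t^2+\|y_t\|^2).\tag{8}
$$
Since $r_{\max}\le\sigma$, $|w^\top\theta^*|\le\sigma$ and $\|\theta^*\|^2\le\sigma^2/\eta$, we have
$$
\|b_t\|\le\sigma\zeta_t,\qquad f_t^2\le\sigma^2\zeta_t^2/\eta.\tag{9}
$$

By (2), the function $\bar\xi(s)=\mathbb E[\xi_t\mid s_t=s]$ has $\mu$-mean zero. Put
$$
h=\sum_{k\ge0}P^k\bar\xi,\qquad h_t=h(s_t),\qquad m_t=\xi_t+h_{t+1}-h_t,\qquad Y_t=\|\xi_t\|^2+\|h_{t+1}\|^2/\tau^2 .
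$$
Then $\mathbb E[m_t\mid\mathcal F_t]=0$. Our potential functions are
$$
G_t=\|\delta_t\|^2+\|\Delta_t\|^2-\alpha_tv_t^2,\qquad L_t=G_t+2\alpha_t\delta_t^\top h_t,\qquad\Psi_t=\mathbb EL_t+\tau M_t,
$$
where $M_t=\sum_{k=0}^{t-1}\rho^k\,\mathbb E\|\Delta_{t-k}\|^2$. Finally, let $\beta_t=\mathbb E[\|\delta_t\|^2\mathbf 1_{\mathcal B_t}]$.

We use six lemmas, which are proved in order in Appendix C.

**Lemma B.1 (Noise).** We have $\|h\|_\infty^2\lesssim\tau^2\sigma^2/\eta$, and $Y_t\lesssim\sigma^2/\eta$ on every path. For $j\le k$,
$$
\mathbb E[Y_k\mid\mathcal F_j]\lesssim\sigma^2(1+\chi_{k-j}/\eta).
$$
For $t\ge256\tau/\eta$, we have $\mathbb EY_t\lesssim\sigma^2$ and $\mathbb E\|h_t\|^2\lesssim\tau^2\sigma^2$.

**Lemma B.2 (Pathwise energy inequality).** On every path and for $t\ge t_0$, we have $G_t\ge\frac{15}{16}\|\delta_t\|^2$ and
$$
G_{t+1}-G_t\le-\frac{\alpha_t}4U_t+\gamma_t\|\delta_t\|^2+2\alpha_t\delta_t^\top y_t+2\alpha_tf_t^2+8\alpha_t^2\|y_t\|^2 .\tag{10}
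$$
Consequently, $\max_{t\le T}\|\delta_t\|^2\lesssim\|\delta_0\|^2+T^2\sigma^2/\eta$.

**Lemma B.3 (Corrected energy).** For $t\ge t_0$,
$$
\tfrac12\|\delta_t\|^2-3\alpha_t^2\|h_t\|^2\le L_t\le2\|\delta_t\|^2+\|\Delta_t\|^2+\alpha_t^2\|h_t\|^2 .\tag{11}
$$
If in addition $\alpha_t\tau\le1/64$, then
$$
\begin{aligned}
L_{t+1}-L_t+\tau\|\Delta_{t+1}\|^2\le{}&-\frac{\alpha_t}8U_t+2\alpha_t\delta_t^\top m_t+2\tau\gamma_t\|\delta_t\|^2+2\alpha_t\sigma\zeta_t\|\delta_t\|\\
&+\frac{4\alpha_t\sigma^2\zeta_t^2}{\eta}+32\tau(\alpha_t^2+\gamma_t)Y_t .
\end{aligned}\tag{12}
$$

**Lemma B.4 (Decoupling).** For $t\ge1$,
$$
\mathbb E\|\Phi\delta_t\|_{\rm Dir}^2\le2\,\mathbb E\big((\phi_{t+1}-\phi_t)^\top\delta_t\big)^2+896\,\tau M_t+32\rho^{2t}\,\mathbb E\|\delta_t\|^2 .
$$

**Lemma B.5 (Drift).** There are positive absolute constants $\kappa<1$, $c_0\le\min\{1/64,c_1/2\}$ and $C_0=\max\{256,1/c_0\}$ with the following property. Let $t\ge t_0\ge C_0\tau/\eta$. Then
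$$
\tfrac12\mathbb E\|\delta_t\|^2-C\alpha_t^2\tau^2\sigma^2\le\Psi_t\le2\big(\mathbb E\|\delta_t\|^2+\tau M_t\big)+C\alpha_t^2\tau^2\sigma^2 .\tag{13}
$$
If moreover $\alpha_t\tau\le c_0$ and $\gamma_t\tau\le c_0\eta\alpha_t$, then
$$
\Psi_{t+1}\le(1-\kappa\eta\alpha_t)\Psi_t+C\tau\sigma^2\Big(\alpha_t^2+\gamma_t+\frac{\alpha_t}{\eta t}\Big)+\eta\alpha_t\beta_t .\tag{14}
$$

**Lemma B.6 (Inaccurate means).** If $t_0\ge C_0\tau/\eta$ and $\alpha_{t_0}\tau\le1/64$, then for $T\ge t_0$,
$$
\beta_T\lesssim e^{-c_1\eta T/\tau}\|\delta_0\|^2+\frac{\tau\sigma^2}{\eta^2T}.
$$

### Unrolling the Recursion

Fix $T$ and put $\Gamma_t=\exp(-\kappa\eta\sum_{k=t}^{T-1}\alpha_k)$. Suppose the hypotheses of (14) hold for $t_1\le t\le T$. Iterating (14) and applying (13) gives
$$
\mathbb E\|\delta_T\|^2\lesssim\Gamma_{t_1}\max\{\Psi_{t_1},0\}+\alpha_T\tau\sigma^2+\sum_{t=t_1}^{T-1}\Gamma_{t+1}\Big[\tau\sigma^2\Big(\alpha_t^2+\gamma_t+\frac{\alpha_t}{\eta t}\Big)+\eta\alpha_t\beta_t\Big].\tag{15}
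$$
Since $\kappa\eta\alpha_t\le1/16$, we have $\Gamma_{t+1}\le2\Gamma_t$. For the same reason, $\eta\alpha_t\Gamma_{t+1}^\nu\lesssim\Gamma_{t+1}^\nu-\Gamma_t^\nu$ for $\nu\in\{1/2,1\}$. Hence
$$
\sum_{t=t_1}^{l-1}\eta\alpha_t\Gamma_{t+1}^\nu\lesssim\Gamma_l^\nu\le1\qquad(t_1\le l\le T).\tag{16}
$$

### Proof of Theorems 4.1 and 4.2

Both schedules satisfy $t_0\ge C_0\tau/\eta$, $\alpha_t\tau\le c_0$ and $\gamma_t\le\alpha_t/t$. The last inequality gives $\gamma_t\tau\le c_0\eta\alpha_t$, so (15) applies with $t_1=t_0$. As $M_{t_0}=0$, (13) gives $\Psi_{t_0}\lesssim\|\delta_0\|^2+\alpha_{t_0}\tau\sigma^2$.

Insert Lemma B.6 into (15). We have $\Gamma_{t+1}\le\Gamma_{t_0}e^{c_0\eta t/\tau}$ and $c_0\le c_1/2$. So the first term in Lemma B.6 contributes at most a constant times
$$
\Gamma_{t_0}\|\delta_0\|^2\sum_{t\ge1}\frac\eta\tau e^{-c_1\eta t/(2\tau)}\lesssim\Gamma_{t_0}\|\delta_0\|^2 .
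$$
The second term in Lemma B.6, and the term $\gamma_t$, are absorbed by the term $\alpha_t/(\eta t)$. Thus
$$
\mathbb E\|\delta_T\|^2\lesssim\Gamma_{t_0}\big(\|\delta_0\|^2+\alpha_{t_0}\tau\sigma^2\big)+\alpha_T\tau\sigma^2+\tau\sigma^2\sum_{t=t_0}^{T-1}\Gamma_{t+1}\alpha_t\Big(\alpha_t+\frac1{\eta t}\Big).\tag{17}
$$

**Constant stepsize.** By (16), $\sum_t\Gamma_{t+1}\alpha^2\lesssim\alpha/\eta$. Splitting the other sum at $T/2$ and using (16) on each part gives
$$
\sum_{t=t_0}^{T-1}\frac{\Gamma_{t+1}\alpha}{\eta t}\lesssim\frac{e^{-\kappa\eta\alpha T/2}}{\eta^2t_0}+\frac1{\eta^2T}.
$$
Since $t_0\ge\tau/\eta$ and $\eta\le2$, Theorem 4.1 follows from (17).

**Decaying stepsize.** Let $\nu=\kappa\eta a\ge2$. Then $\Gamma_t\le(t/T)^\nu$, and so $\Gamma_{t_0}\alpha_{t_0}\le a/T$. Since $1/\eta\le a$, the sum in (17) is at most a constant times
$$
\frac{a^2}{T^\nu}\sum_{t=1}^{T-1}t^{\nu-2}\le\frac{a^2}{(\nu-1)T}\lesssim\frac a{\eta T}.
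$$
This proves the first bound of Theorem 4.2.

For the choices in (4), we have $t_0\lesssim\tau/\eta$ and $\|\delta_0\|^2\le\sigma^2/\eta$. Hence $(t_0/T)\|\delta_0\|^2\lesssim\tau\sigma^2/(\eta^2T)$. This proves (4) for $T\ge t_0$. It also proves (4) for $T<t_0$, where $\delta_T=\delta_0$ and $t_0/T>1$.

**Almost sure convergence.** By (12), Lemmas A.2 and B.1, and the bound just proved,
$$
\mathbb E[L_{t+1}\mid\mathcal F_t]\le L_t+Z_t
$$
for nonnegative adapted variables $Z_t$ with $\mathbb EZ_t=O(t^{-2})$. In this step the constants may depend on the instance. By (11), $L_t$ is bounded below by a constant. The Robbins–Siegmund theorem [20] states that such a process converges almost surely when $\sum_tZ_t<\infty$. By (11), $\mathbb E|L_t|\to0$, so the limit is zero. The lower bound in (11) then gives $\delta_t\to0$. ∎

### Proof of Theorem 4.3

Let $\lambda=2\log T/T$, so that $\gamma_t=\lambda\alpha_t$ and $\alpha_T\le1/(32T)\le\lambda$. For $C_*$ large enough, the hypothesis on $T$ gives
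$$
t_0\ge C_0\tau/\eta,\qquad\lambda\tau\le c_0\eta,\qquad\lambda\le\tfrac12,\qquad\alpha_T\le\frac{c_0}{4\tau}.
$$
Let $t_1$ be the first time at which $\alpha_t\le c_0/\tau$. Then $t_0<t_1<T$ and $\alpha_{t_1}\ge c_0/(2\tau)$, and (15) applies.

Since $\sum_{k=t}^{T-1}\alpha_k=(\alpha_t-\alpha_T)/\lambda$, we have $\Gamma_t\lesssim e^{-\kappa\eta\alpha_t/\lambda}$. For large $C_*$, this and Lemma A.2 give
$$
\Gamma_{t_1}\lesssim\exp\Big(-\frac{\kappa c_0\eta T}{4\tau\log T}\Big)\le T^{-6},\qquad\mathbb P(\mathcal B_t)\lesssim T^{-6}\quad(t\ge t_0).
$$
Put $V=\|\delta_0\|^2+T^2\sigma^2/\eta$. The pathwise bound in Lemma B.2 gives $M_{t_1}\lesssim\tau V$, and hence $\Psi_{t_1}\lesssim\tau^2V\le T^2V$. It also gives $\beta_t\lesssim T^{-6}V$. By (16), the initial term and the $\beta_t$ terms in (15) total $O(T^{-4}V)$.

Next, $\alpha_t\Gamma_{t+1}^{1/2}\lesssim\alpha_te^{-\kappa\eta\alpha_t/(2\lambda)}\lesssim\lambda/\eta$. Using (16) with both values of $\nu$, we obtain
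$$
\sum_{t=t_1}^{T-1}\Gamma_{t+1}\Big(\alpha_t^2+\lambda\alpha_t+\frac{\alpha_t}{\eta t}\Big)\lesssim\frac\lambda{\eta^2}+\frac\lambda\eta+\frac1{\eta^2T}\lesssim\frac{\log T}{\eta^2T}.
$$
Substituting these bounds into (15) proves the theorem. ∎

## Appendix C. Proofs of the Lemmas

### Proof of Lemma B.1

On every path, $\|\xi_t\|\le2r_{\max}+3\|\theta^*\|\lesssim\sigma/\sqrt\eta$. Under the stationary law, $\xi_t$ is the centered version of $(r_t-g+(\phi_{t+1}-\phi_t)^\top\theta^*)\phi_t$. Therefore
$$
\mathbb E_\mu\|\xi_t\|^2\le2r_{\max}^2+4\|\Phi\theta^*\|_{\rm Dir}^2\le4\sigma^2 .
$$
Jensen's inequality and Lemma A.1 give $\|h\|_\infty\lesssim\tau\sigma/\sqrt\eta$ and $\|h\|_D\le12\tau\sigma$.

For any nonnegative $F$ on $S$, we have $P^kF(s)\le\mu^\top F+\chi_k\|F\|_\infty$. Apply this to $F(s)=\mathbb E[Y_t\mid s_t=s]$ and to $F(s)=\|h(s)\|^2$, and use (7). ∎

### Proof of Lemma B.2

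We have $v_t^2\le2\|\delta_t\|^2+2\|\Delta_t\|^2$ and $\alpha_t\le1/32$, which gives the lower bound on $G_t$.

Since $\phi_t^\top\delta_t=v_t+\phi_t^\top\Delta_t$, equations (8) and (5) give
$$
\begin{aligned}
2\delta_t^\top u_t&=v_{t+1}^2-v_t^2-p_t^2+2p_t\phi_t^\top\Delta_t-2q_t^2-2f_tq_t+2\delta_t^\top y_t\\
&\le v_{t+1}^2-v_t^2-\tfrac12U_t+2\|\Delta_t\|^2+f_t^2+2\delta_t^\top y_t .
\end{aligned}
$$
By the definition of $G_t$,
$$
G_{t+1}-G_t=2\alpha_t\delta_t^\top u_t+2\|\Delta_{t+1}\|^2-\|\Delta_t\|^2-\alpha_{t+1}v_{t+1}^2+\alpha_tv_t^2 .
$$
Combine the two displays and discard the term $-(1-2\alpha_t)\|\Delta_t\|^2$. This gives
$$
G_{t+1}-G_t\le\gamma_tv_{t+1}^2-\frac{\alpha_t}2U_t+\alpha_tf_t^2+2\alpha_t\delta_t^\top y_t+2\alpha_t^2\|u_t\|^2 .
$$
Now (10) follows from $|v_{t+1}|\le\|\delta_t\|$, the bound in (8), and $8\alpha_t\le1/4$.

Let $X=\max_{t\le T}\|\delta_t\|$. By (9) and Lemma B.1, $\|y_t\|+|f_t|\lesssim\sigma/\sqrt\eta$. Sum (10), using $G_{t_0}\le\|\delta_0\|^2$ and $\sum_t\gamma_t\le1/32$. We get
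$$
\tfrac{15}{16}X^2\le\|\delta_0\|^2+\tfrac1{32}X^2+CXT\sigma/\sqrt\eta+CT\sigma^2/\eta .
$$
Young's inequality gives the last claim. ∎

### Proof of Lemma B.3

The bounds (11) follow from $\frac{15}{16}\|\delta_t\|^2\le G_t\le\|\delta_t\|^2+\|\Delta_t\|^2$ and Young's inequality. For (12), start from the identity
$$
L_{t+1}-L_t=G_{t+1}-G_t+2\alpha_t\delta_t^\top(h_{t+1}-h_t)+2\alpha_{t+1}\Delta_{t+1}^\top h_{t+1}-2\gamma_t\delta_t^\top h_{t+1}.
$$
The last two terms together are at most
$$
\tau\|\Delta_{t+1}\|^2+\tau\gamma_t\|\delta_t\|^2+(\alpha_t^2+\gamma_t)\|h_{t+1}\|^2/\tau .
$$
By (8) and $\alpha_t\tau\le1/64$,
$$
2\tau\|\Delta_{t+1}\|^2\le\frac{\alpha_t}8(U_t+f_t^2)+8\tau\alpha_t^2\|y_t\|^2 .
$$
Now use (10) and $y_t+h_{t+1}-h_t=m_t+b_t$. The left side of (12) is at most
$$
-\frac{\alpha_t}8U_t+2\tau\gamma_t\|\delta_t\|^2+2\alpha_t\delta_t^\top(m_t+b_t)+3\alpha_tf_t^2+16\tau\alpha_t^2\|y_t\|^2+(\alpha_t^2+\gamma_t)\frac{\|h_{t+1}\|^2}\tau .
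$$
Finally, $16\tau\alpha_t^2\|y_t\|^2\le32\tau\alpha_t^2\|\xi_t\|^2+\frac{\alpha_t}2\|b_t\|^2$. Applying (9) and $\eta\le2$ gives (12). ∎

### Proof of Lemma B.4

Fix $t$ and let $z=\phi_{t+1}-\phi_t$. Let $\tilde z=\phi(\tilde s')-\phi(\tilde s)$, where $(\tilde s,\tilde s')$ is a stationary transition independent of the trajectory. For bounded random vectors $X,X'$, define
$$
Q(X,X')=\mathbb E\big[(z^\top X)(z^\top X')-(\tilde z^\top X)(\tilde z^\top X')\big],\qquad N(X)=\|z^\top X\|_{L^2}+\|\tilde z^\top X\|_{L^2}.
$$
The form $Q$ is symmetric and bilinear. The function $N$ is a seminorm with $N(X)\le4\|X\|_{L^2}$.

**Step 1: one lag.** Suppose $X$ and $X'$ are $\mathcal F_{t-k}$-measurable. Let $\nu$ be the conditional law of $(s_t,s_{t+1})$ given $\mathcal F_{t-k}$, and let $\tilde\nu$ be the stationary law of a transition. Then $\|\nu-\tilde\nu\|_1\le\chi_k$. Regard $z$ as a function of the transition and sum over transitions. By Cauchy–Schwarz,
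$$
\Big|\sum(\nu-\tilde\nu)(z^\top X)(z^\top X')\Big|\le2\|X\|\sqrt{\chi_k}\,\Big(\sum(\nu+\tilde\nu)(z^\top X')^2\Big)^{1/2}.
$$
Take expectations, apply Cauchy–Schwarz again, and use (6). This gives
$$
|Q(X,X')|\le4\rho^{2k}\|X\|_{L^2}\,N(X').\tag{18}
$$

**Step 2: telescoping over lags.** By symmetry and bilinearity,
$$
Q(\delta_t,\delta_t)=Q(\delta_0,\delta_0)+\sum_{k=0}^{t-1}Q(\Delta_{t-k},\ \delta_{t-k}+\delta_{t-k-1}).
$$
Put $J=\sum_{k=0}^{t-1}\rho^k\|\Delta_{t-k}\|_{L^2}$. For $j\in\{k,k+1\}$, the triangle inequality gives $\rho^k\|\delta_{t-j}-\delta_t\|_{L^2}\le J$. Hence
$$
\rho^kN(\delta_{t-k}+\delta_{t-k-1})\le2N(\delta_t)+8J .
$$
By (18), the sum over $k$ has absolute value at most $8JN(\delta_t)+32J^2$. Similarly,
$$
|Q(\delta_0,\delta_0)|\le16\rho^{2t}\|\delta_0\|^2\le32\rho^{2t}\,\mathbb E\|\delta_t\|^2+32J^2 .
$$

**Step 3: combine.** Write $x=\|z^\top\delta_t\|_{L^2}$ and $\tilde x=\|\tilde z^\top\delta_t\|_{L^2}$. We have shown that
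$$
\tilde x^2\le x^2+8J(x+\tilde x)+64J^2+32\rho^{2t}\,\mathbb E\|\delta_t\|^2 .
$$
Using $8Jx\le x^2+16J^2$ and $8J\tilde x\le\tilde x^2/2+32J^2$, we get
$$
\tilde x^2/2\le2x^2+112J^2+32\rho^{2t}\,\mathbb E\|\delta_t\|^2 .
$$
The left side equals $\mathbb E\|\Phi\delta_t\|_{\rm Dir}^2$. By Cauchy–Schwarz, $J^2\le M_t/(1-\rho)\le8\tau M_t$. ∎

### Proof of Lemma B.5

The bounds (13) follow from (11), Lemma B.1 and $\mathbb E\|\Delta_t\|^2\le M_t$.

**Step 1: the dissipation controls the error.** By the definition of $\eta$,
$$
\eta\|\delta_t\|^2\le\|\Phi\delta_t\|_{\rm Dir}^2+2q_t^2+2\zeta_t^2\|\delta_t\|^2 .
$$
Treating $\mathcal B_t$ and its complement separately, we get
$$
\frac\eta2\|\delta_t\|^2\le\|\Phi\delta_t\|_{\rm Dir}^2+2q_t^2+\frac\eta2\|\delta_t\|^2\mathbf 1_{\mathcal B_t}.
$$
Take expectations and apply Lemma B.4, noting that $(\phi_{t+1}-\phi_t)^\top\delta_t=p_t-\phi_t^\top\Delta_t$. By (7), the last term of that lemma can be absorbed on the left. Since $\eta\le2$, there is an absolute constant $C_1\ge1$ such that
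$$
\eta\big(\mathbb E\|\delta_t\|^2+\tau M_t\big)\le C_1\big(\mathbb EU_t+\tau M_t+\eta\beta_t\big).\tag{19}
$$
This step used only $t\ge256\tau/\eta$. We may therefore set $\kappa=1/(32C_1)$ and $c_0=\min\{1/64,\ \kappa/2,\ c_1/2\}$.

**Step 2: the drift.** We have $M_{t+1}=\rho M_t+\mathbb E\|\Delta_{t+1}\|^2$ and $\tau(1-\rho)\ge1/8\ge\alpha_t\tau/8$. Take expectations in (12) and use Lemmas A.2 and B.1. This gives
$$
\begin{aligned}
\Psi_{t+1}-\Psi_t\le{}&-\frac{\alpha_t}8\big(\mathbb EU_t+\tau M_t\big)+2\tau\gamma_t\mathbb E\|\delta_t\|^2+2\alpha_t\sigma\,\mathbb E\big[\zeta_t\|\delta_t\|\big]\\
&+C\tau\sigma^2\Big(\alpha_t^2+\gamma_t+\frac{\alpha_t}{\eta t}\Big).
\end{aligned}
$$
We bound the first three terms on the right.

- By (19), the first is at most $-4\kappa\eta\alpha_t(\mathbb E\|\delta_t\|^2+\tau M_t)+\eta\alpha_t\beta_t$.
- By the hypothesis on $\gamma_t$, the second is at most $\kappa\eta\alpha_t\mathbb E\|\delta_t\|^2$.
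- By Young's inequality and Lemma A.2, the third is at most $\kappa\eta\alpha_t\mathbb E\|\delta_t\|^2+C\alpha_t\tau\sigma^2/(\eta t)$.

A negative term $-2\kappa\eta\alpha_t(\mathbb E\|\delta_t\|^2+\tau M_t)$ remains. By (13) and $\eta\alpha_t\tau\le1$, it is at most $-\kappa\eta\alpha_t\Psi_t+C\alpha_t^2\tau\sigma^2$. This proves (14). ∎

### Proof of Lemma B.6

Let $X=\max_{t\le T}\|\delta_t\|$ and $\Lambda=\sigma^2T/\tau$. Since $T\ge\tau/\eta$, we have $\Lambda\ge\sigma^2/\eta$. We first prove
$$
\|X^2\|_{L^2}\lesssim\|\delta_0\|^2+\Lambda .\tag{20}
$$
All sums below are restricted to $t_0\le k<T$.

**Step 1: a pathwise bound.** Let $Z=\max_{t\le T}|\sum_{k<t}\alpha_k\delta_k^\top m_k|$. Sum (12), and use (11), the pathwise bounds of Lemma B.1, and $\sum_k2\tau\gamma_k\le1/32$. After absorbing multiples of $X^2$ by Young's inequality, we obtain
$$
X^2\lesssim\|\delta_0\|^2+\frac{\sigma^2}\eta+\frac{\sigma^2}{\tau^2}\Big(\sum_k\zeta_k\Big)^2+\frac{\sigma^2}{\eta\tau}\sum_k\zeta_k^2+\frac1\tau\sum_kY_k+Z .\tag{21}
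$$
By Lemma A.2, $\|\sum_k\zeta_k\|_{L^4}^2\lesssim\tau T$ and $\|\sum_k\zeta_k^2\|_{L^2}\lesssim T\tau/t_0\le\eta T$. The two terms that involve $\zeta_k$ therefore have $L^2$ norm $O(\Lambda)$.

**Step 2: the noise sums.** We use a standard estimate of Khasminskii type. Suppose that $V_k\in[0,Q]$ is $\mathcal F_{k+1}$-measurable and that $\mathbb E[\sum_{k\ge j}V_k\mid\mathcal F_j]\le Q$ for every $j$. Conditioning on $\mathcal F_{j+1}$ gives
$$
\mathbb E\Big(\sum_kV_k\Big)^2\le2\sum_j\mathbb E\Big[V_j\Big(V_j+\sum_{k>j}V_k\Big)\Big]\le4Q^2 .
$$
By Lemma B.1 and (6), this applies to $V_k=Y_k$ with $Q\lesssim\sigma^2(T+\tau/\eta)\lesssim\sigma^2T$. Hence $\|\tau^{-1}\sum_kY_k\|_{L^2}\lesssim\Lambda$.

It also applies to $V_k=\|m_k\|^2$, with $Q\lesssim\tau\sigma^2T$. Indeed, $\|m_k\|^2$ and $\|h\|_\infty^2$ are both $\lesssim\tau^2\sigma^2/\eta\le\tau\sigma^2T$. Moreover, $h_k=\mathbb E[\xi_k+h_{k+1}\mid\mathcal F_k]$, so
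$$
\mathbb E[\|m_k\|^2\mid\mathcal F_k]=\mathbb E[\|\xi_k+h_{k+1}\|^2\mid\mathcal F_k]-\|h_k\|^2\le\mathbb E\big[\|h_{k+1}\|^2-\|h_k\|^2+2\tau Y_k\mid\mathcal F_k\big].
$$
The terms in $h$ telescope, and the terms $Y_k$ were bounded above. Thus $\|\sum_k\|m_k\|^2\|_{L^2}\lesssim\tau^2\Lambda$.

**Step 3: the martingale.** By Doob's inequality and Cauchy–Schwarz,
$$
\mathbb EZ^2\le4\sum_k\alpha_k^2\,\mathbb E(\delta_k^\top m_k)^2\le\tau^{-2}\,\mathbb E\Big[X^2\sum_k\|m_k\|^2\Big]\lesssim\Lambda\|X^2\|_{L^2}.
$$
Taking $L^2$ norms in (21) gives $\|X^2\|_{L^2}\lesssim\|\delta_0\|^2+\Lambda+(\Lambda\|X^2\|_{L^2})^{1/2}$. Since $X$ is bounded, (20) follows.

**Step 4: conclusion.** By Cauchy–Schwarz, (20) and Lemma A.2,
$$
\beta_T\le\mathbb P(\mathcal B_T)^{1/2}\|X^2\|_{L^2}\lesssim e^{-c_1\eta T/\tau}\big(\|\delta_0\|^2+\sigma^2T/\tau\big).
$$
For the second term, use $e^{-c_1x}\lesssim x^{-2}$ with $x=\eta T/\tau$. ∎

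## Appendix D. Proof of Theorem 4.4

**Upper bound.** On $\mathcal M(\eta,\tau,B)$, Lemma 2.2 gives $\sigma^2\le73K$ and $\|\theta^*\|^2\le\min\{B^2,72K/\eta\}$. The better of $\hat\theta=0$ and the estimator in (4) therefore attains the claimed rate.

It remains to prove the lower bound, and it suffices to do so for two trajectories. The notation below is local to this appendix. Set
$$
m=\max\{1,\lfloor\sqrt K/6\rfloor\},\qquad k=\Big\lfloor\frac1{18\eta}\Big\rfloor,\qquad L=\lfloor\tau/3\rfloor,\qquad
\varepsilon^2=\min\Big\{\frac1{32},\ \frac{kL}{32T},\ \frac{B^2}{km^2}\Big\}.
$$
The hypotheses imply
$$
m^2\asymp K,\qquad k\asymp1/\eta,\qquad L\asymp\tau,\qquad6m\le\tau,\qquad m^2\le\min\{B,\ 1/(18\eta)\}.
$$

**Step 1: the chains.** For each $\omega\in\{\pm1\}^k$ we define a chain with state $(y,i,z,u)$. It has three independent components.

1. The component $y$ takes the value $0$ or a value $(\pm,j)$ with $1\le j<2m$. At $0$ it stays with probability $1-\frac1{4m}$, and it moves to each of $(\pm,1)$ with probability $\frac1{8m}$. From $(\pm,j)$ it moves to $(\pm,j+1)$, where $(\pm,2m)$ means $0$.
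2. The component $(i,z)$ lies in $\{1,\dots,k\}\times\{\pm1\}$. With probability $1/L$ it is redrawn from $\nu_\omega(i,z)=(1+\varepsilon\omega_iz)/(2k)$. Otherwise it is unchanged.
3. The component $u$ is a fresh uniform sign at every step.

The deterministic motion of $y$ gives it mixing time $O(m)$ together with a Dirichlet quotient of order $m^{-2}$. This is the familiar effect of nonreversibility [21].

Each component is irreducible and aperiodic, and hence so is the product. From any state, $y$ is at $0$ after $2m$ steps with probability at least $(1-\frac1{4m})^{2m}\ge1/2$. The pair $(i,z)$ is redrawn within $L$ steps with probability at least $1/2$. After $\tau\ge\max\{6m,3L\}$ steps, each of these two components is therefore within total variation distance $1/8$ of stationarity. Thus $\chi_\tau\le1/2$.

**Step 2: features and rewards.** Let $\psi(0)=0$ and $\psi(\pm,j)=\pm\min\{j,2m-j\}/m$. Under stationarity, $y=0$ has probability $\pi_0=(1+\frac{2m-1}{4m})^{-1}\ge2/3$, and every other value has probability $\pi_0/(8m)$. The function $\psi$ has mean zero and changes by at most $1/m$ in one step. Writing $q=\mathbb E_\mu\psi^2$ and using $\sum_{j\le m}j^2\ge m^3/3$, we get
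$$
\frac1{18}\le q\le\frac13,\qquad\|\psi\|_{\rm Dir}^2\le\frac1{2m^2}.
$$
Define the reward and the $k+1$ feature coordinates by
$$
R=\tfrac13\psi(y),\qquad\phi^{(0)}=\tfrac13\big(\psi(y)+u/m\big),\qquad\phi^{(j)}=\tfrac13\mathbf 1\{i=j\}\,zu\quad(1\le j\le k).
$$
They do not depend on $\omega$. They satisfy $|R|\le1$, $\|\phi\|\le1$, $g=0$ and $w=0$.

For $x\in\mathbb R^{k+1}$ we have $3\phi^\top x=x_0\psi(y)+u(x_0/m+x_iz)$. The second summand is annihilated by $P$ and is orthogonal to every function of $y$. Also $\mathbb E_\mu[\mathbf 1\{i=j\}z]=\varepsilon\omega_j/k$. Hence
$$
9A=\begin{pmatrix}\|\psi\|_{\rm Dir}^2+m^{-2}&\dfrac{\varepsilon}{mk}\omega^\top\\[6pt]\dfrac{\varepsilon}{mk}\omega&\dfrac1kI_k\end{pmatrix},\qquad9\Phi^\top DR=\begin{pmatrix}q\\0\end{pmatrix}.\tag{22}
$$

**Step 3: membership in the class.** By Young's inequality and $\varepsilon\le1/2$,
$$
x^\top Ax\ge\frac{1-\varepsilon}9\Big(\frac{x_0^2}{m^2}+\frac1k\sum_{j\ge1}x_j^2\Big)\ge\eta\|x\|^2 .
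$$
In particular, $\Phi$ has full column rank. Solving (2) with (22) gives
$$
\theta^*_0=\vartheta:=\frac q{\|\psi\|_{\rm Dir}^2+(1-\varepsilon^2)/m^2}\in\Big[\frac{m^2}{27},\frac{m^2}2\Big],\qquad\theta_j^*=-\frac{\varepsilon\vartheta}m\,\omega_j\quad(1\le j\le k).
$$
The number $\vartheta$ does not depend on $\omega$, and $\|\theta^*\|^2\le\frac14(m^4+k\varepsilon^2m^2)\le B^2$. So all $2^k$ instances lie in $\mathcal M(\eta,\tau,B)$.

**Step 4: information.** Suppose $\omega$ and $\omega'$ differ in one coordinate. Then
$$
\mathrm{KL}(\nu_\omega\|\nu_{\omega'})=\frac\varepsilon k\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{4\varepsilon^2}k .
$$
Reveal the redraw times to the estimator, which can only increase the divergence. The law of these times, and the laws of $y$ and $u$, do not depend on $\omega$. Counting the initial states, two stationary trajectories contain $2(1+T/L)$ independent draws from $\nu_\omega$ in expectation. The divergence between the two laws of the data is therefore at most
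$$
\frac{8(1+T/L)\,\varepsilon^2}k\le\frac12 .
$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

**Step 5: the risk.** Draw $\omega$ uniformly. By Step 4, any rule for guessing $\omega_j$ errs with probability at least $1/4$. Use the sign of $-\hat\theta_j$ as the guess. An error then forces $|\hat\theta_j-\theta_j^*|\ge\varepsilon\vartheta/m$. Summing over $j$ gives
$$
\max_\omega\mathbb E_\omega\|\hat\theta-\theta^*\|^2\ge\frac{k\varepsilon^2\vartheta^2}{4m^2}\gtrsim km^2\varepsilon^2=\min\Big\{\frac{km^2}{32},\ \frac{k^2m^2L}{32T},\ B^2\Big\}\gtrsim\min\Big\{\frac K\eta,\ \frac{\tau K}{\eta^2T},\ B^2\Big\}.
$$
This is the claimed lower bound. ∎
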